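# ORACLE COMPLEXITY UNDER A PRESCRIBED GRADIENT NOISE, WITH AND WITHOUT SECANT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy gradients are needed for optimization when the law of the additive noise is fixed in advance. The answer depends on the law only through $\tau(h)$, the number of samples needed to detect a shift of size $h$. With one evaluation per sample, the dimension-free complexity is of order $(GR/\varepsilon)^2\tau(G)$ for Lipschitz convex problems and $(L\Delta/\varepsilon^2)\tau(\varepsilon)$ for smooth nonconvex problems. With the second evaluation used by stochastic Barzilai–Borwein methods, these products become the sums $(GR/\varepsilon)^2+\tau(\varepsilon/R)$ and $L\Delta/\varepsilon^2+\tau(\varepsilon)$. The bounds cover all randomized methods and are tight up to absolute constants for every log-concave law. On Lipschitz convex problems, the second evaluation saves an unbounded factor exactly when the noise has infinite Fisher information. We also obtain nearly tight bounds under the Polyak–Łojasiewicz condition, and a polynomial separation of the two oracles on smooth strongly convex functions.

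*Key words and phrases.* stochastic gradient method, additive noise, secant information, oracle complexity, Hellinger distance.

## 1. INTRODUCTION

Suppose that $f:\mathbb R^n\to\mathbb R$ is to be minimized from measurements

$$g(x,\xi)=\nabla f(x)+\xi. \tag{1.1}$$

A *one-point method*, such as stochastic gradient descent (SGD), receives $g(x_k,\xi_k)$ at iteration $k$, with a fresh sample $\xi_k$. A *two-point method* also receives $g(x_k,\xi_{k-1})$, so it knows the secant

$$y_k=g(x_k,\xi_{k-1})-g(x_{k-1},\xi_{k-1})=\nabla f(x_k)-\nabla f(x_{k-1}). \tag{1.2}$$

Nikolovski and Stojkovska [17] use (1.2) to put Barzilai–Borwein steps into a momentum method, and they justify the extra evaluation on empirical grounds. Their bound on the squared gradient, of order $N^{-1/2}$ up to logarithms, is also attained without it. This leaves two questions. What is the best possible performance for the noise that is actually present? How much of it requires the second evaluation?

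Classical complexity theory takes the worst case over all noises of a given variance $\sigma^2$. The resulting noise terms are $\sigma^2R^2/\varepsilon^2$ for convex problems [2, 15] and $\sigma^2L\Delta/\varepsilon^4$ for nonconvex problems [3]. The hard noise in [3] depends on the query point, so it is not of the form (1.1). For additive Gaussian noise, [20] gives convex lower bounds, and [8] gives nonconvex lower bounds for methods of SGD type.

It has long been known that a nonlinear transformation of the gradient can exploit the noise law [18]; see also [19]. Repeated evaluation of a sample underlies variance reduction [7, 16] and the instance-dependent guarantees of [13, 14], which describe the noise by its covariance.

The variance does not determine the complexity. We prove that, for a prescribed law, the one-point complexity is the *product* of a deterministic iteration count and a testing cost, whereas the two-point complexity is a *sum*. For example, under uniform noise the optimal one-point cost of finding an $\varepsilon$-stationary point is of order $\sigma L\Delta/\varepsilon^3$.

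The upper bounds combine known ingredients. The main contribution is the lower bounds, in which the adversary may choose the function but has no control over the noise.

Section 2 introduces the testing cost, and Section 3 describes the methods. Section 4 contains the analysis and the main theorem. Section 5 gives the rates for particular laws, and Section 6 states what remains open.

## 2. THE HELLINGER MODULUS OF THE NOISE

For laws with densities $q,q'$ relative to a common measure, let

$$H^2(q,q')=1-\int\sqrt{qq'}.$$

We use three standard facts: $H$ is a metric, $H^2$ is subadditive over independent components, and the total variation distance is at most $\sqrt2H$.

Let $P$ be a law on $\mathbb R$, and write $H(t)$ for the distance between $P$ and its translate by $t$. The *testing cost* is

$$\tau(h)=\Big(\sup_{|t|\le h}H^2(t)\Big)^{-1}\ge1. \tag{2.1}$$

It is nonincreasing. The triangle inequality gives

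$$\tau(h)\le k^2\tau(kh),\qquad k=1,2,\dots, \tag{2.2}$$

so a constant factor in $h$ changes $\tau(h)$ by at most a constant factor.

The *estimation cost* $m(h)$ is the least $m$ for which there is a map $T:\mathbb R^m\to\mathbb R$ satisfying

$$T(\zeta_1+t,\dots,\zeta_m+t)=T(\zeta)+t,\qquad \mathbb E\,T(\zeta)=0,\qquad \mathbb E\,T(\zeta)^2\le h^2, \tag{2.3}$$

where $\zeta\sim P^{\otimes m}$. The connection between the two costs is classical; see [12], and [6] for finite-sample results. We prove the version that we need.

**Lemma 1.** *If $P$ has a log-concave density $p$, then $H^2(t)\le|t|\max p$ and $m(h)\le8\tau(h)$.*

*Proof.* The quantity $H^2(t)$ is at most the total variation distance, which for a unimodal density is at most $|t|\max p$.

Take $p$ upper semicontinuous. Let $\hat t$ be the midpoint of the set of maximizers of $\mathcal L(t)=\prod_{i\le m}p(\zeta_i-t)$. By log-concavity, $\hat t>t>0$ implies $\mathcal L(t)\ge\mathcal L(0)$. Markov's inequality for $\sqrt{\mathcal L(t)/\mathcal L(0)}$, applied on both sides of zero, gives

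$$\mathbb P(|\hat t|>t)\le2(1-H^2(t))^m.$$

By Prékopa's theorem, $1-H^2(t)$ is log-concave. It is even and equals one at zero. Hence $\tau(h)=1/H^2(h)$, and $1-H^2(t)\le(1-H^2(h))^{t/h}$ for $t\ge h$. With $m=\lceil\tau(h)\rceil$,

$$\mathbb E\,\hat t^{\,2}\le h^2+\int_h^\infty4te^{-t/h}\,dt<4h^2.$$

Centering $\hat t$ and using (2.2) gives $m(2h)\le2\tau(h)\le8\tau(2h)$. □

## 3. METHODS ADAPTED TO THE NOISE

Throughout, norms and gradients refer to the inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$, and the coordinates of $\xi$ are independent with law $P$. This is the usual Euclidean model with noise coordinates scaled by $n^{-1/2}$. If $P$ is centered with variance $\sigma^2$, then $\mathbb E\|\xi\|^2=\sigma^2$ in every dimension.

**Algorithm 1** Gradient estimation for a first-order method $\mathcal M$

1. **input:** an accuracy $h$, the map $T$ from (2.3), and a method $\mathcal M$ started at $0$
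2. Evaluate $g$ at $0$ with $m(h)$ fresh samples, and apply $T$ coordinatewise to obtain $\hat g$.
3. **repeat** until $\mathcal M$ stops:
4. &emsp;Pass $\hat g$ to $\mathcal M$ and obtain its next point $x$.
5. &emsp;**one-point version:** recompute $\hat g$ at $x$ as in line 2.
6. &emsp;**two-point version:** obtain the secant $y$ from (1.2) and set $\hat g\leftarrow\hat g+y$.

In the one-point version, $\mathcal M$ receives unbiased gradients with variance at most $h^2$, at a cost of $m(h)$ iterations each.

Line 6 is the recursion of [16], which is also the momentum correction in [7]. Under (1.1) it telescopes, and $\mathcal M$ receives

$$\hat g=\nabla f(x)+e,\qquad \mathbb E\|e\|^2\le h^2, \tag{3.1}$$

with the same vector $e$ at every point. The cost $m(h)$ is therefore paid once.

## 4. COMPLEXITY ANALYSIS

### 4.1. Assumptions

We impose the following conditions on the noise.

**(A1)** The measurements have the form (1.1), and all coordinates of all $\xi_k$ are independent with law $P$.

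**(A2)** There are $C,\beta>0$ such that $H^2(t)\le C|t|^\beta$ for all $t$.

**(A3)** There is $C_P$ such that $m(h)\le C_P\tau(h)$ for all $h>0$.

The lower bounds use only (A1) and (A2), and their constants do not depend on $C$ or $\beta$. The upper bounds use only (A1) and (A3). By Lemma 1, every log-concave density qualifies, with $C_P=8$.

We study four problem classes, and write $\kappa=L/\mu$.

- **Convex.** The function $f$ is convex and $G$-Lipschitz, and $\nabla f$ denotes a fixed selection of subgradients. The goal is an $\varepsilon$-minimizer over the ball $\|x\|\le R$.
- **Smooth.** The gradient is $L$-Lipschitz and $f(0)-f^*\le\Delta$. The goal is $\|\nabla f(x)\|\le\varepsilon$.
- **Polyak–Łojasiewicz (PL).** The function is in the smooth class and satisfies $\|\nabla f\|^2\ge2\mu(f-f^*)$. The goal is $f(x)-f^*\le\varepsilon$.
- **Strongly convex.** The function is in the smooth class and is $\mu$-strongly convex. The goal is $f(x)-f^*\le\varepsilon$.

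A method knows $P$, $n$ and the class parameters. It may choose its queries anywhere, by arbitrary measurable randomized rules. It observes no function values, and after $N$ iterations it outputs $x_{N+1}$.

Let $N_1$ be the least $N$ such that, in every dimension, some one-point method reaches the goal with probability at least $3/4$ on every member of the class. Define $N_2$ likewise for two-point methods.

The signs $\lesssim$ and $\asymp$ hide absolute constants and, in upper bounds, a factor $C_P$. The notation $o(1)$ refers to $n\to\infty$ with all other parameters fixed, uniformly over methods.

### 4.2. High probability bounds for hidden signs

Let $v$ have independent uniform $\pm1$ entries on a set $I\subset\{1,\dots,n\}$ and zero entries elsewhere. Put

$$\operatorname{corr}(z,v)=\frac{|\langle z,v\rangle|}{\|z_I\|\,\|v\|},$$

where $z_I$ is $z$ with its entries outside $I$ set to zero, and $0/0=0$. Fix $c_0=10^{-6}$.

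**Lemma 2.** *Let the pairs $(v_i,Y_i)$, $i\in I$, be independent, and let $z$ be a function of $Y$.*

*(a) If $Y$ is independent of $v$, then $\mathbb P(\operatorname{corr}(z,v)>s)\le2e^{-s^2|I|/2}$ for all $s>0$.*

*(b) If, for each $i$, the laws of $Y_i$ given $v_i=1$ and $v_i=-1$ satisfy $H^2\le c_0$, then $\mathbb P(\operatorname{corr}(z,v)>1/10)\le3e^{-c|I|}$ for an absolute $c>0$.*

*Proof.* Part (a) is Hoeffding's inequality.

In (b), the two laws have total variation distance at most $\lambda=\sqrt{2c_0}$. They can therefore be written as $(1-\lambda)Q_i+\lambda Q_i^\pm$. Generate $Y_i$ from this mixture, and mark $i$ when the second component is chosen. Conditionally on the marks and on $Y$, the unmarked signs are independent and uniform.

Except with probability $e^{-2s^2|I|}$, the marked fraction is at most $\lambda+s$. By Cauchy–Schwarz, the marked entries then contribute at most $\sqrt{\lambda+s}$ to the correlation. The unmarked entries contribute at most $s$, except with probability $2e^{-s^2|I|/2}$. Take $s=0.003$. □

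In our hard functions, the gradient couples the coordinates only through finitely many scalars. The next lemma shows that such coupling does not help the method. Its union bound is a description-length argument of the kind used in adaptive data analysis [9].

**Lemma 3.** *Assume (A2), and fix $N,d,B,h,s>0$. Let $|I|\ge n/d$, and let $W$, $v$ and the noise be independent. Suppose that the answer to query $x_k$ is*

$$b(x_k,W)+p_kv+\sum_{l=1}^dq_{k,l}\,e_l(x_k,W)+\xi_k, \tag{4.1}$$

*where $\|e_l\|\le1$, and $p_k,q_{k,l}\in[-B,B]$ are functions of $(x_k,W,v)$. Say that query $k$* touches *$v$ if $p_k\ne0$.*

*Fix at most $d$ vector-valued maps $z(x,W)$. With probability $1-o(1)$, the following hold for each of them and every $k\le N+1$.*

*(a) If no query before $k$ touches $v$, then $\operatorname{corr}(z(x_k,W),v)\le s$.*

*(b) If at most $c_0\tau(2h)$ queries before $k$ touch $v$, each with $|p_i|\le h$, then $\operatorname{corr}(z(x_k,W),v)\le1/10$.*

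*Proof.* Condition on $W$ and on the internal randomness of the method. Fix $r>1/2+1/\beta$, and round all the coefficients in (4.1) toward zero to multiples of $n^{-r}$.

Each coordinate of an answer moves by at most $(d+1)n^{1/2-r}$. Given $v$ and the past, the original and rounded answers thus have squared Hellinger distance at most

$$nC\big((d+1)n^{1/2-r}\big)^\beta=o(1).$$

The two runs can be coupled to agree with probability $1-o(1)$, so it suffices to treat the rounded run. Rounding creates no touches and increases no $|p_k|$.

There are at most $(2Bn^r+1)^{(d+1)N}$ sequences of rounded coefficients. Fix one, and run the method with these coefficients imposed in (4.1). Its $k$-th query is then a function of

$$p_1v+\xi_1,\ \dots,\ p_{k-1}v+\xi_{k-1}.$$

These data are independent across coordinates, and those outside $I$ can be conditioned on. In case (a) the data are independent of $v$. In case (b), the two conditional laws at each coordinate satisfy $H^2\le\sum_{i<k}H^2(2p_i)\le c_0$.

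Lemma 2 bounds each failure probability by a quantity exponentially small in $n$. A union bound over the polynomially many sequences, the indices $k$ and the maps $z$ gives $o(1)$. The actual rounded run is one of these imposed runs. □

### 4.3. Three families of hard functions

In each proof below, we construct a random function that belongs to the class with probability $1-o(1)$, and on which every method with too few iterations fails with probability $1-o(1)$. Averaging then gives the lower bound.

The first family is a maximum of affine functions, as in [15]. Its slopes are biased sign vectors, which are used as *stochastic* gradients in [1, 2]. Here they are exact gradients of one fixed function, and each may be measured repeatedly.

**Lemma 4.** *For the convex class with $\varepsilon\le GR/4$, and for every law $P$, we have $N_1\gtrsim(GR/\varepsilon)^2\tau(G)$.*

*Proof.* Put $\theta=2\varepsilon/(GR)$ and $J=\lceil16/\theta^2\rceil$. Draw $v$ uniformly from $\{\pm1\}^n$. Given $v$, draw sign vectors $z_1,\dots,z_J$ with independent entries and $\mathbb E[z_j\mid v]=\theta v$. With independent $b_j$ uniform on $[0,\varepsilon/10]$, let

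$$f(x)=\max_{j\le J}\big(G\langle z_j,x\rangle+b_j\big).$$

Fix indices $j_1,\dots,j_N$, and run the method on the imposed answers $Gz_{j_k}+\xi_k$. Its queries are independent of the $b_j$, so almost surely the maximum is attained uniquely at all of them. By induction on $k$, the actual run is one of these $J^N$ runs.

Suppose that index $j$ occurs $n_j$ times. At one coordinate $i$, let $q_\pm$ be the densities of the corresponding $n_j$ observations given $z_{j,i}=\pm1$. Put $M=(q_++q_-)/2$ and $D=(q_+-q_-)/2$. Given $v_i=\pm1$, these observations have density $M\pm\theta D$.

The function $u\mapsto M-\sqrt{M^2-uD^2}$ is convex on $[0,1]$ and vanishes at zero. Hence

$$H^2(M+\theta D,M-\theta D)=\int\Big(M-\sqrt{M^2-\theta^2D^2}\Big)\le\theta^2H^2(q_+,q_-)\le\frac{\theta^2n_j}{\tau(2G)}.$$

Observations with different indices $j$ are independent given $v_i$. If $N\le c_0\tau(2G)/\theta^2$, Lemma 2(b) and a union bound over the $J^N$ runs give $\operatorname{corr}(x_{N+1},v)\le1/10$ with probability $1-o(1)$.

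Let $\bar z$ be the average of the $z_j$. By the law of large numbers, $\langle z_j,v\rangle=\theta+o(1)$ for all $j$ and $\|\bar z-\theta v\|\le\theta/4+o(1)$, with probability $1-o(1)$. A feasible output then satisfies

$$f(x_{N+1})\ge G\langle\bar z,x_{N+1}\rangle\ge-GR\Big(\frac\theta{10}+\frac\theta4\Big)-o(1)=-0.7\varepsilon-o(1).$$

On the other hand, $f(-Rv)\le-1.9\varepsilon+o(1)$. The method therefore fails, and (2.2) completes the proof. □

The second family reveals hidden directions one after another, as in [5]; see [21] for deterministic PL lower bounds. Additive noise causes a further difficulty: every measurement gives a weak estimate of the current direction, and a long step amplifies that estimate. We prevent this from helping by revealing the next direction only inside a small ball.

**Lemma 5.** *Assume (A1) and (A2). There is an absolute $c>0$ such that:*

*(a) for the smooth class with $\varepsilon^2\le cL\Delta$, we have $N_1\gtrsim(L\Delta/\varepsilon^2)\tau(\varepsilon)$;*

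*(b) for the PL class with $\kappa\ge1/c$ and $\varepsilon\le\Delta/40$, we have $N_1\gtrsim\kappa\,\tau(\sqrt{\mu\varepsilon})$.*

*Proof.* Let $K\ge2$ be even, and let $v_1,\dots,v_K$ be independent uniform vectors in $\{\pm1\}^n$. They have norm one. With probability $1-o(1)$, $|\langle v_i,v_j\rangle|\le n^{-1/3}$ for all $i\ne j$. The geometric estimates below are made on this event.

Write $[K]=\{1,\dots,K\}$ and $t_j=\langle x,v_j\rangle$. For $A\subset[K]$, call $w_A=\sum_{j\in A}v_j$ a *vertex*. For $A\ne[K]$, let $j(A)$ be the least index outside $A$. Put

$$\eta=\frac1{100},\qquad \rho=\frac{\eta}{10\sqrt K},\qquad D=20\sqrt K,$$

$$S(t)=\min\{1,2(t-\rho)_+\},\qquad \psi(t)=\int_0^tS(u)\,du.$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Define

$$F(x)=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}D\Big)\sum_{j=1}^K\psi(t_j)-\eta\sum_{A\ne[K]}\chi(6\|x-w_A\|)\,\langle x-w_A,v_{j(A)}\rangle. \tag{4.2}$$

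*Smoothness.* The terms of the last sum are supported in disjoint balls of radius $1/3$, which lie inside $\|x\|<D$. They contribute at most $\eta/3$ to $|F|$, at most $5\eta$ to $\|\nabla F\|$, and a bounded Hessian.

The function $\sum_j\psi(t_j)$ lies between $0$ and $(1+o(1))\sqrt K\|x\|$. Its gradient has norm at most $(1+o(1))\sqrt K$ and is $(2+o(1))$-Lipschitz. Since $D=20\sqrt K$, the product rule shows that $\nabla F$ is $\ell$-Lipschitz for an absolute constant $\ell$.

*The gradient.* Let $\delta(x)$ be the distance from $x$ to the nearest vertex. We claim that

$$\|\nabla F(x)\|\ge\frac\eta2\max\{1,\delta(x)\}\quad\text{whenever }\|x-w_{[K]}\|>\frac16. \tag{4.3}$$

For $\|x\|\ge D$, the middle term of (4.2) has gradient of norm at most $6\sqrt K$. Thus $\|\nabla F(x)\|\ge\|x\|/2$, which suffices because $w_\emptyset=0$.

For $\|x\|<D$, let $A=\{j:t_j>1/2\}$ and $r=\|x-w_A\|$. Uniformly in $c\in[0,1]^K$,

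$$\Big\|x-\sum_jc_jv_j\Big\|^2=\|x\|^2-\sum_jt_j^2+\sum_j(t_j-c_j)^2+o(1).$$

The function $S_0(t)=\min\{1,2t_+\}$ satisfies $|t-S_0(t)|=|t-\mathbf 1_{\{t>1/2\}}|$ and $|S-S_0|\le2\rho$. It follows that

$$\Big\|x-\sum_jS(t_j)v_j\Big\|\ge r-2\rho\sqrt K-o(1)\ge r-\frac\eta4.$$

If $r>1/6$, then $\|\nabla F(x)\|\ge r-\eta/4-5\eta\ge r/2$. If $r\le1/6$, then $A\ne[K]$, and for $j=j(A)$,

$$\langle\nabla F(x),v_j\rangle=t_j-S(t_j)-\eta+o(1)\le\rho-\eta+o(1)\le-\frac\eta2.$$

This proves (4.3).

*The minimum and the PL inequality.* In the ball $\|x-w_{[K]}\|\le1/6$, the function $F$ equals $\frac12\|x-w_{[K]}\|^2$ plus a constant. Since $F$ is coercive, its only stationary point $w_{[K]}$ is its minimizer. From $\psi(1)=3/4-\rho$ we get

$$F(0)=0,\qquad -K\le F^*\le-0.24K. \tag{4.4}$$

At each vertex, $F\le K$ and $\|\nabla F\|\le1$. Hence $F(x)-F^*\le2K+\delta(x)+\ell\delta(x)^2/2$. Together with (4.3) and the formula in the final ball, this gives

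$$F-F^*\le C_1K\|\nabla F\|^2 \tag{4.5}$$

everywhere, for an absolute constant $C_1$.

*Progress of a method.* For $a>0$, let $f(x)=(\ell a^2/L)F(Lx/(\ell a))$. Its gradient is $L$-Lipschitz. We express queries in the variable of $F$, so the answers are $a\nabla F(x_k)+\xi_k$.

Apply Lemma 3 to each $v_j$, with $W$ consisting of the other sign vectors. Differentiating (4.2) shows that $\nabla F(x)-x$ is a combination of $x/\|x\|$ and $v_1,\dots,v_K$, with coefficients always bounded in terms of $K$. On the event above, the coefficient of $v_j$ has modulus at most $1+12\eta<2$. We use $h=2a$, $s=\rho/(2D)$, and the maps $z=x-w_A$ with $j\notin A$.

Count the output as query $N+1$. Let $T_j$ be the first query that touches $v_j$, with $T_j=\infty$ if there is none. A query can touch $v_j$ in only two ways:

- it has $\|x\|\le2D$ and $t_j>\rho$;
- it lies within $1/3$ of a vertex $w_A$ with $j(A)=j$.

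Lemma 3(a) excludes the first possibility at all queries $k\le T_j$.

If $j\ge2$ and $T_j<\infty$, query $T_j$ therefore lies within $1/3$ of a vertex $w_A$ with $j-1\in A$. The vector $x_{T_j}-w_{A\setminus\{j-1\}}$ then has correlation at least $1/2$ with $v_{j-1}$. Lemma 3(b) gives

$$T_j-T_{j-1}>c_0\tau(4a).$$

Suppose that $N\le c_0K\tau(4a)/2$. Then no $v_j$ with $j>K/2$ is touched. The output has either $\|x\|>2D$, or $t_j\le\rho$ for all $j>K/2$. In the first case $F(x)>0$. In the second, the inequality $t^2/2-\psi(t)\ge-1/4$ gives $F(x)\ge-K/8-0.01$. By (4.3) and (4.4), the output satisfies

$$\|\nabla f\|\ge\frac{a\eta}2,\qquad f-f^*\ge\frac{\ell a^2K}{10L},$$

while $f(0)-f^*\le\ell a^2K/L$.

For (a), take $a=400\varepsilon$, and let $K$ be the largest even integer not exceeding $L\Delta/(\ell a^2)$.

For (b), let $K$ be the largest even integer not exceeding $\kappa/(2\ell C_1)$, and take $a^2=20L\varepsilon/(\ell K)\asymp\mu\varepsilon$. The PL inequality follows from (4.5), the initial gap is at most $20\varepsilon$, and the final gap is at least $2\varepsilon$. □

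The third family is smooth and convex, so it cannot use the local terms of (4.2). It combines a smoothed maximum [11, 15] with a wall function in the spirit of [4]. Each hidden direction has its own wall, which masks all later directions until that direction has been learned.

**Lemma 6.** *Assume (A1) and (A2). For the strongly convex class with $\kappa\ge512$ and $\varepsilon\le\Delta/40$, we have $N_1\gtrsim\sqrt\kappa\,\tau(\sqrt{L\varepsilon})$.*

*Proof.* Put $K=\lfloor\sqrt{\kappa/128}\rfloor$, $\rho=1/(8K)$ and $\nu=1/(64K^2)$. Take $n$ divisible by $K$, and split the coordinates into $K$ equal blocks. Write $x^{(j)}$ for the part of $x$ in block $j$.

Let $v_j$ be independent uniform sign vectors on these blocks, and let $u_j=\sqrt Kv_j$. The $u_j$ are orthonormal. Define

$$\omega_j(x)=\max\{\langle z,x\rangle:\ z=z^{(j)},\ \|z\|\le1,\ |\langle z,u_j\rangle|\le\rho\},$$

$$F_j(x)=-\langle u_j,x\rangle+\omega_j(x)+2\sum_{i>j}\omega_i(x)-4j,\qquad F=\max_jF_j,$$

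$$E(x)=\min_y\Big(F(y)+\frac12\|x-y\|^2\Big),\qquad \Phi(x)=E(x)+\frac\nu2\|x\|^2.$$

The Moreau envelope $E$ is convex with a $1$-Lipschitz gradient. At the minimizing point $y$, we have $\nabla E(x)=x-y\in\partial F(y)$, so every block of $\nabla E$ has norm at most $2$. Also, $E$ is invariant under orthogonal maps of block $j$ that fix $u_j$. Hence $\nabla E(x)^{(j)}$ lies in the span of $x^{(j)}$ and $u_j$.

*The minimum.* At $x=16K\sum_ju_j$ we have $F\le-12K$ and $\nu\|x\|^2/2=2K$. Averaging the $F_j$ gives $F(x)\ge-\langle\bar u,x\rangle-4K$, where $\bar u=K^{-1}\sum_ju_j$ and $\|\bar u\|^2=1/K$. Consequently,

$$\Phi(0)\le0,\qquad -37K\le\Phi^*\le-10K. \tag{4.6}$$

*Masking.* Suppose that $\operatorname{corr}(x,v_j)\le1/10$, and that $\operatorname{corr}(x,v_i)\le\rho$ for all $i>j$. We claim that

$$\nabla E(x)^{(i)}\in\mathbb R\,x^{(i)}\ \text{ for all }i>j,\qquad E(x)\ge-4-4j. \tag{4.7}$$

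Let $y$ minimize $\max_{l\le j}F_l(y)+\frac12\|x-y\|^2$. Each block $i>j$ enters this maximum only through the separate term $2\omega_i$. The optimality condition in that block is satisfied by

$$y^{(i)}=\big(1-2/\|x^{(i)}\|\big)_+\,x^{(i)},$$

with $y^{(i)}=0$ if $x^{(i)}=0$. Indeed, $(x^{(i)}-y^{(i)})/2$ is feasible in the definition of $\omega_i$ and attains $\omega_i(y)=\|y^{(i)}\|$.

The function $\omega_j-\langle u_j,\cdot\rangle$ depends only on block $j$ and is $2$-Lipschitz. It is nonnegative at $x$, since $\omega_j(x)\ge\sqrt{0.99}\,\|x^{(j)}\|$. As $\|x^{(j)}-y^{(j)}\|\le2$, it is at least $-4$ at $y$. Thus, for $i>j$,

$$F_j(y)-F_i(y)\ge-4+\omega_i(y)+\langle u_i,y\rangle+4(i-j)\ge0.$$

The omitted pieces do not increase the maximum at $y$, so $y$ is also the minimizer that defines $E(x)$. Since $F_j(y)\ge-4-4j$, this proves (4.7).

*Progress of a method.* Let $a^2=L\varepsilon/(2K)$ and $f(x)=(2a^2/L)\Phi(Lx/(2a))$. This function is $L$-smooth and $\mu$-strongly convex, and its initial gap is at most $37\varepsilon$. Again we use the variable of $\Phi$ and count the output as query $N+1$.

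Let $S_j$ be the first query with $\operatorname{corr}(x,v_j)>1/10$. Before $S_j$, the answers have the form (4.1) for $v=v_j$, with $W$ consisting of the other sign vectors and $b=a\nu x$. To see this, expand each block $i\ne j$ along $u_i$ and the normalized component of $x^{(i)}$ orthogonal to $u_i$. Expand block $j$ along $v_j$ and $x^{(j)}/\|x^{(j)}\|$. All coefficients are bounded, and

$$|p_k|\le\frac{2a\sqrt K}{\sqrt{0.99}}\le h:=2\sqrt{L\varepsilon}.$$

Apply Lemma 3, with $s=\rho$ and $z=x$, to the oracle whose coefficients are set to zero whenever $\operatorname{corr}(x,v_j)>1/10$. This modification changes no query up to and including $S_j$.

Let $T_j$ be the first query before $S_j$ that touches $v_j$, with $T_j=\infty$ if there is none. With probability $1-o(1)$, we have $\operatorname{corr}(x_k,v_j)\le\rho$ for all $k\le\min\{T_j,S_j\}$. Moreover, $S_j-T_j>c_0\tau(2h)$ whenever $S_j$ is finite.

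Put $U_K=S_K$ and $U_j=\min_{i>j}T_i$ for $0\le j<K$. Suppose that $1\le j<K$ and $U_j<\infty$. At query $U_j$, all blocks $i>j$ have correlation at most $\rho$, and one of them is touched. By (4.7), this forces $S_j\le U_j$. Hence, for $1\le j\le K$,

$$U_j<\infty\quad\Longrightarrow\quad U_{j-1}\le T_j<U_j-c_0\tau(2h).$$

If $N\le c_0K\tau(2h)$, it follows that $S_K=\infty$. By (4.7) with $j=K$, the output has $\Phi\ge-8K$. By (4.6), its gap in $f$ is at least $2\varepsilon$. □

### 4.4. The main theorem

**Theorem 1.** *Let (A1)–(A3) hold, let $c>0$ be a sufficiently small absolute constant, and put $\Lambda=\ln(\Delta/\varepsilon)$.*

*(i) For the convex class with $\varepsilon\le GR/4$,*

$$N_1\asymp\frac{G^2R^2}{\varepsilon^2}\,\tau(G),\qquad N_2\asymp\frac{G^2R^2}{\varepsilon^2}+\tau\Big(\frac\varepsilon R\Big).$$

*(ii) For the smooth class with $\varepsilon^2\le cL\Delta$,*

$$N_1\asymp\frac{L\Delta}{\varepsilon^2}\,\tau(\varepsilon),\qquad N_2\asymp\frac{L\Delta}{\varepsilon^2}+\tau(\varepsilon).$$

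*(iii) For the PL class with $\kappa\ge1/c$ and $\varepsilon\le\Delta/40$,*

$$\kappa\,\tau(\sqrt{\mu\varepsilon})\lesssim N_1\lesssim\kappa\Lambda\,\tau(\sqrt{\mu\varepsilon}),\qquad N_2\lesssim\kappa\Lambda+\tau(\sqrt{\mu\varepsilon}).$$

*(iv) For the strongly convex class with $\kappa\ge1/c$ and $\varepsilon\le\Delta/40$,*

$$\sqrt\kappa\,\tau(\sqrt{L\varepsilon})+\tau(\sqrt{\mu\varepsilon})\lesssim N_1\lesssim\sqrt\kappa\,\Lambda\,\tau\big((\mu L)^{1/4}\sqrt\varepsilon\big),\qquad N_2\lesssim\sqrt\kappa\,\Lambda+\tau(\sqrt{\mu\varepsilon}).$$

*Proof. One-point upper bounds.* Use Algorithm 1. For (i), take $h=G$. The averaged projected subgradient method has expected error $O(GR/\sqrt T)$ after $T$ steps [15].

For an $L$-smooth function, the step $x^+=x-(\nabla f(x)+e)/L$ satisfies

$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2-\|e\|^2}{2L}. \tag{4.8}$$

A uniformly chosen iterate therefore has $\mathbb E\|\nabla f\|^2\le2L\Delta/T+h^2$. Take $h=\varepsilon/4$ for (ii). Under the PL condition, the last iterate has expected gap at most $(1-1/\kappa)^T\Delta+h^2/(2\mu)$. Take $h^2=\mu\varepsilon/4$ for (iii).

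For (iv), the multistage accelerated method of [10] reaches expected gap $\varepsilon/4$ with $O(\sqrt\kappa\Lambda+h^2/(\mu\varepsilon))$ unbiased gradients of variance at most $h^2$. Take $h^2=\sqrt{\mu L}\,\varepsilon$.

In all four cases, Markov's inequality, (A3) and (2.2) give the stated bounds.

*Two-point upper bounds.* In (3.1), $\|e\|\le2h$ with probability at least $3/4$. The method $\mathcal M$ receives exact gradients of $\tilde f=f+\langle e,\cdot\rangle$.

For (i), take $h=\varepsilon/(8R)$. Then $\tilde f$ is $2G$-Lipschitz, and its gaps on the ball differ from those of $f$ by at most $\varepsilon/2$. The subgradient method needs $O(G^2R^2/\varepsilon^2)$ further iterations.

For (ii), take $h=\varepsilon/12$, run gradient descent, and return the iterate with the least $\|\hat g\|$. By (4.8), its gradient has norm at most $\sqrt{2L\Delta/T}+3\|e\|$. For (iii), use (4.8) with $h^2=\mu\varepsilon/4$.

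For (iv), take $h^2=\mu\varepsilon/16$. Strong convexity gives $\tilde f(0)-\tilde f^*\le4\Delta$ and

$$f(x)-f^*\le2(\tilde f(x)-\tilde f^*)+\|e\|^2/\mu.$$

The accelerated method applied to $\tilde f$ needs $O(\sqrt\kappa\Lambda)$ further iterations.

*Lower bounds.* The product terms are Lemmas 4–6.

For the remaining testing terms, draw $v$ uniformly from $\{\pm1\}^n$ and let $f(x)=\frac\lambda2\|x\|^2-h\langle v,x\rangle$. The second evaluation can be computed from the preceding answer, so either kind of method learns only the vectors $-hv+\xi_k$. If $N\le c_0\tau(2h)$, Lemma 2 gives $\operatorname{corr}(x_{N+1},v)\le1/10$ with probability $1-o(1)$. We use three choices of parameters.

- For (i), take $(\lambda,h)=(0,2\varepsilon/R)$. The error is at least $1.8\varepsilon$.
- For (ii), take $(\lambda,h)=(L,2\varepsilon)$. The gradient norm is at least $2\sqrt{0.99}\,\varepsilon$.
- For (iv), take $(\lambda,h)=(\mu,2\sqrt{\mu\varepsilon})$. The gap is at least $1.98\varepsilon$.

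Finally, an exact gradient oracle can simulate the two-point oracle. Lemma 4 with $P$ a point mass gives $N_2\gtrsim G^2R^2/\varepsilon^2$ in (i). By [5], every randomized method with exact derivatives needs $\Omega(L\Delta/\varepsilon^2)$ queries to find an $\varepsilon$-stationary point with probability at least $1/2$ in high dimension. This completes (ii). □

## 5. RATES FOR PARTICULAR NOISE LAWS

Many laws of scale $\sigma$ satisfy $\tau(h)\asymp\max\{1,(\sigma/h)^\alpha\}$.

- For $N(0,\sigma^2)$, we have $H^2(t)=1-e^{-t^2/(8\sigma^2)}$, so $\alpha=2$.
- For the uniform law on $[-\sigma,\sigma]$, we have $H^2(t)=\min\{1,|t|/(2\sigma)\}$, so $\alpha=1$. The map $T$ can be the midrange, which requires no knowledge of $\sigma$.
- For $0<\alpha<1$, take the distribution function $(z/\sigma)^\alpha$ on $[0,\sigma]$. A shift by $t\in[0,\sigma]$ has total variation distance $(t/\sigma)^\alpha$, which is exactly the mass outside the shifted support. Hence $\frac12(t/\sigma)^\alpha\le H^2(t)\le(t/\sigma)^\alpha$. The minimum of $m$ samples exceeds $t$ with probability at most $e^{-m(t/\sigma)^\alpha}$, so the centered minimum gives (A3) with a constant depending on $\alpha$.

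After centering, all these laws satisfy the unbiasedness and sub-Gaussian assumptions of [17]. Table 1 lists the resulting complexities.

| Class | One-point | Two-point |
|---|---|---|
| Convex | $\Theta(\sigma^\alpha G^{2-\alpha}R^2/\varepsilon^2)$ | $\Theta(G^2R^2/\varepsilon^2+(\sigma R/\varepsilon)^\alpha)$ |
| Smooth | $\Theta(\sigma^\alpha L\Delta/\varepsilon^{2+\alpha})$ | $\Theta(L\Delta/\varepsilon^2+(\sigma/\varepsilon)^\alpha)$ |
| PL | $\Theta(\kappa Q)$ | $O(\kappa+Q)$ |
| Strongly convex | $\Omega(\kappa^{(1-\alpha)_+/2}Q)$ and $O(\kappa^{(2-\alpha)/4}Q)$ | $O(\sqrt\kappa+Q)$ |

TABLE 1. Here $Q=(\sigma^2/(\mu\varepsilon))^{\alpha/2}$, factors of $\Lambda$ are omitted, and $\sigma$ exceeds the arguments of $\tau$ in Theorem 1.

For $\alpha<1$, the last row separates the two oracles by a power of $\kappa$ once $Q\ge\sqrt\kappa\Lambda$. This is a worst-case separation on smooth strongly convex functions with bounded additive noise.

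The theorem also describes the scaling experiment of [17], where $f$ is multiplied by $\omega$ and the noise is unchanged. At a fixed relative accuracy, the deterministic iteration counts stay the same, and every $\tau(h)$ becomes $\tau(\omega h)$.

**Corollary 1.** *Let $P$ have a density and satisfy (A2) and (A3). On the convex class, $N_1/N_2$ is bounded over all $G$, $R$ and $\varepsilon\le GR/4$ if and only if $P$ has finite Fisher information for location.*

*Proof.* Finite Fisher information means that the square root of the density has a square-integrable weak derivative. By the difference-quotient criterion, this is equivalent to $\sup_tH^2(t)/t^2<\infty$.

In that case, $\tau(\varepsilon/R)\ge c_PR^2/\varepsilon^2$ for some $c_P>0$. By (2.2), $\tau(G)\le C'_P(1+G^{-2})$. Theorem 1(i) then bounds the ratio.

Otherwise, $h^2\tau(h)\to0$ along a sequence $h\to0$. Fix $G$ and $R$, and take $\varepsilon=Rh$. Theorem 1(i) gives $N_1/N_2\gtrsim\tau(G)$ far enough along the sequence. By (A2), $\tau(G)\to\infty$ as $G\to0$. □

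## 6. CONCLUSIONS

For a prescribed additive noise satisfying (A1)–(A3), the testing cost $\tau$ determines the dimension-free complexity of Lipschitz convex and smooth nonconvex optimization. Without sample reuse, no method improves in order on estimating each gradient separately. With the secant information of [17], a single estimate serves the whole run.

The results assume a known law with independent coordinates, and the lower bounds require large dimension. The smooth strongly convex case is only partly settled. The bounds in Theorem 1(iv) prove a polynomial benefit from the second evaluation when $\alpha<1$, but they do not determine its exponent. For $1\le\alpha<2$, which includes uniform noise, we do not know whether there is a polynomial benefit on that class.
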